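\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{condition}[theorem]{Condition}

\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cT}{\mathcal T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{Planar Motif Signatures Identify Analytic Graphons on Connected Domains and Their Latent Positions up to Symmetry}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
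The rooted motif signature of a latent position lists the densities of all finite graphs rooted at that position. We ask which motifs are needed. For some stochastic block models, non-planar motifs cannot be dispensed with. We prove that, for two broad classes of graphons, planar motifs determine the graphon among all graphons and determine its latent positions up to symmetry. The first class is defined by a weak unique continuation property of the eigenfunctions. It contains every real-analytic graphon on a cube $[0,1]^d$, whatever its dimension, rank and spectrum. The second class consists of the continuous graphons on compact connected topological manifolds whose latent distribution has full support and whose points are separated by finitely many eigenfunctions. No differentiability is required. The proof builds a combination of planar motifs that simulates the crossing of two edges. For continuous twin-free graphons on $[0,1]$, we show that series--parallel motifs already suffice, and that the reflection $u\mapsto1-u$ is the only possible ambiguity. Finally, for continuous twin-free models of these kinds on a compact latent space with full support, every continuous node parameter that can be estimated uniformly over the nodes can be estimated from planar motif counts.
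\end{abstract}

\section{Introduction}

In a graphon model, nodes $i$ and $j$ are joined with probability $W(U_i,U_j)$, where the latent positions $U_i$ are independent and unobserved \citep{Lovasz2012}. To estimate these positions, or to compare nodes of different networks, one needs observable coordinates on the latent space. The classical coordinate is the degree, which is then assumed to be strictly monotone \citep{Chan2014}.

\citet{Sogan2026} proposed to use the densities of rooted motifs instead. They proved that rooted paths determine the connectivity profile when $W$ has finite rank, its nonzero eigenvalues are simple, and no corresponding eigenfunction is orthogonal to the constants. They also asked whether the family of all motifs determines a position up to a symmetry of $W$. Once twins are merged, a theorem of \citet{LS2015} gives a positive answer. There is a wide gap between these two results. The first uses very few motifs, but excludes every non-constant graphon with constant degree. The second is completely general, but uses every finite graph. The problem of choosing a motif family, raised at the end of \citet{Sogan2026}, lies in between.

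Planar graphs are a natural candidate. They are sparse, and they include all the motifs in the experiments of \citet{Sogan2026} except $K_5$. The known theory is discouraging, however. \citet{MR2020} proved that two graphs have the same planar motif counts exactly when they are quantum isomorphic, and \citet{Atserias2019} found quantum isomorphic graphs that are not isomorphic. Thus planar motifs fail even for block models; see \citet{Cai2026} for a related barrier for weighted graphs. For graphons, the equivalences defined by trees and by graphs of bounded treewidth were characterized by \citet{Grebik2022} and \citet{Boker2021}. They too are coarser than equality of the random graph models.

In this work, we show that the failure of planar motifs disappears in large classes of continuous models. Planar motifs carry the same information as all motifs in each of the following cases.
\begin{enumerate}[label=(\roman*)]
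\item The latent space is not covered, up to a null set, by the zero sets of finitely many nonzero finite linear combinations of eigenfunctions (Theorem~\ref{thm:A}). This includes all real-analytic graphons on $[0,1]^d$.
\item The latent space is a compact connected topological manifold, the latent distribution has full support, $W$ is continuous, and finitely many eigenfunctions separate points (Theorem~\ref{thm:B}). The last requirement is automatic for twin-free graphons of finite rank.
\item The graphon is continuous and twin-free on $[0,1]$ (Theorem~\ref{thm:C}). Here motifs of treewidth two suffice, and trees do not.
\end{enumerate}
In all three cases the assumption concerns only one of the two graphons being compared. The other is an arbitrary measurable graphon.

The closest earlier results concern quantum symmetry. \citet{Goswami2020} proved that a compact quantum group acting faithfully and smoothly on a compact connected smooth manifold is an ordinary group. There are algebraic analogues for finite-dimensional semisimple Hopf algebras acting on domains \citep{EW2014}, and for algebras without quadratic relations \citep{EGMW2017}. We borrow two ideas from this literature: symmetric tensors give access to the exchange of two factors, and commutation can be propagated from first derivatives. Our assumptions allow quadratic relations and involve no smoothness. Our conclusion is also of a different kind, since a graph without quantum symmetry need not be determined by its planar motif counts \citep{RS2022}. The proofs use no quantum group theory. They are collected in Appendix~\ref{app}.

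\section{Preliminaries}

\subsection{Graphons}

A graphon is a symmetric measurable function $W:\Omega^2\to[0,1]$ on a standard probability space $(\Omega,\mu)$. Cubes carry Lebesgue measure unless stated otherwise. The \emph{profile} of $u\in\Omega$ is $w_u=W(u,\cdot)\in L^2(\mu)$. We call $W$ \emph{twin-free} if $u\mapsto w_u$ is injective. We call it \emph{continuous} if $u\mapsto w_u$ is continuous, which is weaker than continuity of the function $W$.

The \emph{profile space} $J_W\subset L^2(\mu)$ is the support of the law of $w_U$, where $U\sim\mu$. A position $u$ is \emph{typical} if $w_u\in J_W$. Almost every position is typical. Every position is typical if $W$ is continuous and $\mu$ has full support.

Let $T$ be the integral operator with kernel $W$. Let $\lambda_j$ be its nonzero eigenvalues and $\phi_j$ corresponding orthonormal eigenfunctions. The word eigenfunction always refers to these. We use the versions $\phi_j(u)=\lambda_j^{-1}\ip{w_u}{\phi_j}$, which are bounded and defined everywhere. Every element of $J_W$ is orthogonal to $\ker T$.

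\subsection{Identifiability up to symmetry}

A motif is a finite simple graph $F$, not necessarily connected. For a root $r\in V(F)$, put
\[
t((F,r),W)(u)=\int\prod_{\{a,b\}\in E(F)}W(u_a,u_b)\prod_{a\ne r}d\mu(u_a),\qquad u_r=u.
\]
The integral of this function is the density $t(F,W)$. For a family $\mathcal F$ of motifs, the signature $\Phi^{\mathcal F}_W(u)$ lists the rooted densities of all $F\in\mathcal F$, with all choices of root. We write $\Phi_W$ when $\mathcal F$ contains all motifs.

Two graphons are \emph{weakly equivalent} if they define the same random graph model, that is, if all their motif densities agree \citep{BCL2010}. Every graphon has the form $W(u,v)=\widetilde W(w_u,w_v)$ almost everywhere, where $\widetilde W$ is a graphon on $J_W$ called its pure version. A \emph{symmetry} of $W$ is a measure-preserving isometric bijection of $J_W$ that preserves $\widetilde W$ almost everywhere.

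\begin{theorem}[\citealp{LS2015}, Section 5]\label{thm:LS}
For typical $u$ and $v$, one has $\Phi_W(u)=\Phi_W(v)$ if and only if some symmetry of $W$ maps $w_u$ to $w_v$.
\end{theorem}

\section{Planar motif signatures}

\begin{definition}[Complete motif family]
A family $\mathcal F$ is \emph{complete for $W$} if the following hold for every graphon $W'$, on any standard probability space.
\begin{enumerate}[label=(\alph*)]
\item If $t(F,W)=t(F,W')$ for all $F\in\mathcal F$, then $W$ and $W'$ are weakly equivalent.
\item If $u,u'$ are typical and $\Phi_W^{\mathcal F}(u)=\Phi_{W'}^{\mathcal F}(u')$, then $\Phi_W(u)=\Phi_{W'}(u')$.
\end{enumerate}
\end{definition}

By Theorem~\ref{thm:LS}, a complete family identifies the profile of a typical position up to symmetry. No family of motifs can do more.

\subsection{Analytic graphons and unique continuation}

\begin{condition}[Weak unique continuation]\label{cond:A}
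If $f_1,\dots,f_k$ are nonzero finite linear combinations of eigenfunctions of $W$, then $f_1\cdots f_k\ne0$ on a set of positive measure.
\end{condition}

For a graphon of rank $m$, this says that the law of the spectral coordinates $(\phi_1(U),\dots,\phi_m(U))$ is not carried by finitely many hyperplanes. Here and below, hyperplanes pass through the origin. The condition involves no topology on $\Omega$.

\begin{theorem}\label{thm:A}
Planar motifs are complete for every graphon that satisfies Condition~\ref{cond:A}.
\end{theorem}

\begin{corollary}\label{cor:analytic}
Let $G$ be a connected real-analytic manifold, and let $\mu$ be a probability measure on $G$ with a density and with compact support $\Omega$. If the graphon $W$ on $(\Omega,\mu)$ is the restriction of a real-analytic function on $G\times G$, then planar motifs are complete for $W$. In particular, this holds for every graphon on $[0,1]^d$ that is real-analytic in a neighborhood of $[0,1]^d\times[0,1]^d$.
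\end{corollary}

\begin{remark}
The corollary allows twins, multiple eigenvalues, constant degree and infinite rank. The support $\Omega$ may be disconnected, so the latent positions may form separated clusters. Theorem~\ref{thm:A} also applies to discontinuous kernels. One example is any measurable $[0,1]$-valued function of the distance on a sphere of positive dimension with uniform measure, because its eigenfunctions are finite sums of spherical harmonics.
\end{remark}

The idea of the proof is as follows. After spectral truncation, each edge of a motif can be viewed as a wire that carries a vector. A non-planar motif can be drawn with crossings, so it is enough to express the exchange $x\otimes y\mapsto y\otimes x$ by planar motifs. The fourth moment of the spectral coordinates, which is a single node of degree four, produces this exchange when $y$ is tangent at $x$ to the algebraic variety containing the spectral coordinates. Then $x$ can also cross every vector that planar motifs compute from tangent vectors. A convexity argument shows that these vectors include a neighborhood of $x$ in the variety. Condition~\ref{cond:A} ensures that enough of these neighborhoods span the whole space.

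\subsection{Continuous graphons on manifolds}

Smooth eigenfunctions can vanish on open sets, so Condition~\ref{cond:A} can fail for smooth graphons. The next result replaces it by a topological assumption.

\begin{condition}[Manifold of positions]\label{cond:B}
The space $\Omega$ is a compact connected topological manifold, possibly with boundary. The measure $\mu$ has full support, $W$ is continuous, and finitely many eigenfunctions separate the points of $\Omega$.
\end{condition}

\begin{theorem}\label{thm:B}
Planar motifs are complete for every graphon that satisfies Condition~\ref{cond:B}.
\end{theorem}

In the proof, the role of unique continuation is played by Newman's theorem on periodic homeomorphisms.

\begin{corollary}\label{cor:B}
Let $W$ be a continuous twin-free graphon on a compact connected manifold, possibly with boundary, and let $\mu$ have full support. Planar motifs are complete for $W$ in each of the following cases:
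\begin{enumerate}[label=(\alph*)]
\item $W$ has finite rank;
\item the manifold is $C^1$, possibly with corners, and $u\mapsto w_u$ is $C^1$ with injective differential.
\end{enumerate}
\end{corollary}

In finite rank we obtain a counterpart of the path criterion of \citet{Sogan2026} that places no restriction on the eigenvalues or on the numbers $\ip{1}{\phi_j}$.

\begin{corollary}\label{cor:finite}
Let $W$ have finite rank and satisfy Condition~\ref{cond:A} or Condition~\ref{cond:B}. There is a finite family $\mathcal F$ of planar motifs, depending on $W$, such that for typical $u,v$ one has $\Phi_W^{\mathcal F}(u)=\Phi_W^{\mathcal F}(v)$ if and only if a symmetry maps $w_u$ to $w_v$.
\end{corollary}

\subsection{The unit interval}

On the usual latent space, no assumption on the eigenfunctions is needed and a smaller family suffices. Call a motif \emph{series--parallel} if it has treewidth at most two. Such motifs are planar.

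\begin{theorem}\label{thm:C}
Series--parallel motifs are complete for every continuous twin-free graphon $W$ on $[0,1]$. Two positions $u\ne v$ have the same series--parallel signature if and only if $v=1-u$ and $W(1-x,1-y)=W(x,y)$ almost everywhere.
\end{theorem}

Thus the example $W(u,v)=|u-v|$ of \citet{Sogan2026} exhibits the only obstruction in this class. Treewidth two is optimal. Indeed, $W(u,v)=\frac12+(u^2-\frac13)(v^2-\frac13)$ is continuous, twin-free and not invariant under the reflection. Its degree is constant, and hence so are all its rooted forest densities.

\subsection{Limits of planar signatures}

\begin{proposition}\label{prop:counter}
There are a stochastic block model, and a $C^\infty$ graphon of finite rank on $[0,1]$, each having two typical positions with equal planar signatures and different full signatures.
\end{proposition}

The block model is a direct consequence of \citet{Atserias2019} and \citet{MR2020}. The proposition shows that connectedness cannot be dropped from Corollaries~\ref{cor:analytic} and~\ref{cor:B}. It also shows that analyticity cannot be weakened to smoothness in Corollary~\ref{cor:analytic}, and that twin-freeness cannot be dropped from Corollary~\ref{cor:B}(a) or Theorem~\ref{thm:C}.

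\begin{remark}\label{rem:size}
The size of the motifs cannot be bounded, even for analytic graphons of rank three. Take $W(x,y)=(1+\cos(x-y))/2$ on the circle, with latent density proportional to $2+\cos(sx)$. For a motif with at most $s$ nodes, the integrand is a trigonometric polynomial of degree less than $s$ in each variable. Its rooted density is therefore the same as under the uniform law, and is constant. Yet this graphon has only finitely many symmetries.
\end{remark}

\section{Empirical planar signatures}

Suppose that a graph on $n$ nodes is drawn from $W$. For a rooted motif $F$, let $\widehat t_i(F)$ be the proportion, among the injective maps from $V(F)$ to the nodes that send the root to $i$, of those that send edges to edges. By Theorem~4.1 of \citet{Sogan2026}, for each fixed $F$,
\begin{equation}\label{eq:conc}
\max_{i\le n}\bigl|\widehat t_i(F)-t((F,r),W)(U_i)\bigr|=O_{\mathbb P}\bigl(\sqrt{\log n/n}\bigr).
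\end{equation}

\begin{corollary}\label{cor:stat}
Let $W$ be a continuous twin-free graphon on a compact metric space, and let $\mu$ have full support. Assume that Theorem~\ref{thm:A}, \ref{thm:B} or~\ref{thm:C} applies. For a continuous function $f:\Omega\to\R$, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item There are functions $\widehat f_i$ of the observed graph such that $\max_i|\widehat f_i-f(U_i)|\to0$ in probability.
\item The function $f$ is invariant under the symmetries of $W$.
\item For every $\eta>0$, there are planar rooted motifs $F_1,\dots,F_K$ and reals $a_1,\dots,a_K$ such that
\[
\max_{i\le n}\Bigl|\sum_{k}a_k\widehat t_i(F_k)-f(U_i)\Bigr|\le\eta+O_{\mathbb P}\bigl(\sqrt{\log n/n}\bigr).
\]
\end{enumerate}
The estimators and coefficients may depend on $W$ and $f$.
\end{corollary}

\section{Discussion}

Block models are commonly used as approximations of smooth graphons. For the choice of motifs, the two behave differently: a block model can hide information in non-planar motifs, whereas an analytic graphon on a cube cannot. By compactness of the space of graph limits \citep{Lovasz2012}, our results also give a convergence criterion. If $W$ is covered by one of the three theorems, then a graph sequence converges to $W$ as soon as its planar motif densities converge to those of $W$.

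Three questions remain open. First, the results are qualitative. We give no bound on the size of the planar motifs that simulate a crossing, and Remark~\ref{rem:size} shows that the rank alone does not control the size of an identifying family. Second, we do not know whether separation by finitely many eigenfunctions can be replaced by twin-freeness in Theorem~\ref{thm:B}, as it can on the interval. Third, we do not know whether series--parallel motifs suffice in higher dimensions.

\appendix
\section{Proofs of theoretical results}\label{app}

\subsection{Reduction to a planar crossing}\label{sec:reduction}

In Sections~\ref{sec:reduction}--\ref{sec:B}, $W$ and $W'$ are graphons with the same planar motif densities. This also holds under the hypothesis of part (b) of completeness, since the root may be an isolated node. The densities of cycles are the traces of $T^k$, $k\ge3$, so $T$ and $T'$ have the same nonzero eigenvalues with the same multiplicities. We discard the trivial case $T=0$.

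Fix $0<\varepsilon<\|T\|$. Let $V=\R^m$, where $m$ is the number of eigenvalues with $|\lambda_j|>\varepsilon$. Put $\theta(u)=(\phi_j(u))_{|\lambda_j|>\varepsilon}\in V$. Let $\nu$ be the law of $\theta(U)$, and let $S$ be its support. Then $S$ is compact and
\begin{equation}\label{eq:iso}
\int xx^{\top}d\nu(x)=\Id .
\end{equation}
Define $\theta',\nu',S'$ in the same way from $W'$.

\begin{lemma}\label{lem:transfer}
Take a planar multigraph, with loops allowed. Put on each edge $e$ a kernel $\sum_{|\lambda_j|>\varepsilon}g_e(\lambda_j)\phi_j(u)\phi_j(v)$, for some function $g_e$. The resulting density is the same for $W$ and $W'$. If $u,u'$ have the same planar signature, then the rooted densities at $u$ and $u'$ also agree.
\end{lemma}

\begin{proof}
The kernel equals $\ip{w_u}{h(T)w_v}$, where $h(\lambda)=\lambda^{-2}g_e(\lambda)\mathbf 1_{\{|\lambda|>\varepsilon\}}$. On the common spectrum, $h$ is a uniform limit of polynomials without constant term. Hence the kernel is a uniform limit of linear combinations of the kernels $\ip{w_u}{T^kw_v}$, $k\ge1$, with the same coefficients for $W$ and $W'$. Such a kernel replaces the edge by a path of length $k+2$. Doing so on every edge gives a simple planar graph.
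\end{proof}

A \emph{diagram} with $k$ legs is a multigraph drawn in a disk without crossings, together with $k$ non-crossing half-edges that join nodes $a_1,\dots,a_k$ to the boundary, in this cyclic order. The nodes $a_i$ need not be distinct. Its value is
\[
\int\prod_{\text{edges }ab}\ip{x_a}{x_b}\;x_{a_1}\otimes\cdots\otimes x_{a_k}\prod_a d\nu(x_a)\ \in V^{\otimes k}.
\]
A \emph{planar tensor} is the value of a linear combination of diagrams. A linear map $V^{\otimes a}\to V^{\otimes b}$ is \emph{planar} if its tensor is planar when the outputs are listed from left to right and then the inputs from right to left.

We always evaluate a combination of diagrams both for $\nu$ and for $\nu'$, so a planar tensor is really a pair. When we say that an object defined from $\nu$ is planar, we mean that \emph{one} combination gives both this object and its counterpart for $\nu'$. We use the following facts.
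\begin{itemize}
\item The moments $\mathsf M_k=\int x^{\otimes k}d\nu$ are planar. By \eqref{eq:iso}, so is the identity.
\item Planarity is preserved by tensor products, cyclic rotation, reversal, and contraction of adjacent factors. Hence it is preserved by composition and adjoints.
\item Planarity is preserved by limits, since the spaces involved are finite-dimensional.
\item Any function of a symmetric planar operator is planar, by polynomial interpolation on the union of the two spectra.
\item A planar operator has the same trace for $\nu$ and for $\nu'$, by Lemma~\ref{lem:transfer}.
\end{itemize}
Let $\sigma(x\otimes y)=y\otimes x$.

\begin{lemma}\label{lem:reduction}
Suppose that $\sigma$ is planar for every $W'$ as above and every sufficiently small $\varepsilon$. Then planar motifs are complete for $W$.
\end{lemma}

\begin{proof}
Let $F$ be any motif. Choose $\varepsilon_e>0$ for each edge $e$, and put on $e$ the truncation
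\[
W_{\varepsilon_e}(u,v)=\sum_{|\lambda_j|>\varepsilon_e}\lambda_j\phi_j(u)\phi_j(v).
\]
Take $\varepsilon\le\min_e\varepsilon_e$ sufficiently small. Draw $F$ in the plane with finitely many simple crossings. By \eqref{eq:iso}, we may subdivide each edge near one end, keep $W_{\varepsilon_e}$ on the short part, and put $\ip{\theta(u)}{\theta(v)}$ on the rest. Each crossing now acts as $\sigma$. Replace it by the combination of diagrams that represents $\sigma$ for both graphons. By Lemma~\ref{lem:transfer}, the truncated density of $F$ is the same for $W$ and $W'$. The same holds for the rooted densities at positions $u,u'$ with equal planar signatures.

Now let the $\varepsilon_e$ tend to zero, one edge at a time. At each step the other kernels are bounded, and $W_{\varepsilon_e}\to W$ in $L^2$. For an edge at a typical root $u$, we have $W_{\varepsilon_e}(u,\cdot)\to w_u$ in $L^2$, because $w_u\perp\ker T$. So the iterated limit is the density, or the rooted density, of $F$.
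\end{proof}

\subsection{Crossing tangent vectors}

A subspace $D\subset V$ is \emph{stable} if $f(D^{\otimes b})\subset D$ for every planar map $f:V^{\otimes b}\to V$, $b\ge0$. Intersections of stable subspaces are stable. We write $[A]$ for the smallest stable subspace containing $A$. It is spanned by the vectors $f(a_1\otimes\cdots\otimes a_b)$ with $f$ planar and $a_i\in A$.

Let $I_k$ be the space of homogeneous polynomials of degree $k$ that vanish on $S$, viewed as symmetric tensors. Let $\Pi_k$ be the orthogonal projection of $V^{\otimes k}$ onto the span of $\{x^{\otimes k}:x\in S\}$. This span is the orthogonal complement of $I_k$ among the symmetric tensors. It is also the range of $\mathsf M_{2k}$, viewed as a symmetric operator. Hence $\Pi_k$ is planar.

Choose $q\ge2$ such that the ideal $I=\bigoplus_kI_k$ is generated in degrees at most $q$. For $x\in S$, define
\[
\cT_x=\{v\in V: dp(x)v=0\text{ for all }p\in I_q\},\qquad E_x=[\cT_x].
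\]
We use the same definitions on $S'$, with the same $q$. Euler's identity gives $x\in\cT_x$. If $x\neq0$ and $p\in I_k$ with $k\le q$, then $p\,\ip{x}{\cdot}^{q-k}\in I_q$. Therefore
\begin{equation}\label{eq:lower}
dp(x)v=0\qquad\text{for all }v\in\cT_x .
\end{equation}

A \emph{planar field} is a function on the disjoint union of $S$ and $S'$, with values in some $V^{\otimes k}$, that belongs to the smallest vector space which contains the functions $x\mapsto f(x^{\otimes b})$, with $f$ planar, and is closed under bounded pointwise limits of sequences. Tensor products and reversals of planar fields are planar fields, and so are their images under planar maps. The integral of a planar field is a planar tensor. Each of these statements is clear for the generating functions and passes to linear combinations and limits. In particular, fields with values in $V\otimes V=\mathrm{End}(V)$ can be multiplied as matrices.

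\begin{proposition}\label{prop:cross}
The orthogonal projection onto $E_x$ is a planar field. Moreover:
\begin{enumerate}[label=(\alph*)]
\item There is a planar map $R$ such that $R(x\otimes v)=v\otimes x$ for $\nu$-almost every $x$ and all $v\in E_x$.
\item If $\nu\{x\notin H:E_x=V\}>0$ for every hyperplane $H$, then $\sigma$ is planar.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: a point crosses its tangent vectors.} Let $R_0=2\Pi_2-\Id$. For $v\in\cT_x$, the tensor $x\otimes v+v\otimes x$ is orthogonal to $I_2$ by \eqref{eq:lower}, so $\Pi_2$ fixes it. Since $\Pi_2$ annihilates antisymmetric tensors,
\begin{equation}\label{eq:R0}
R_0(x\otimes v)=v\otimes x\qquad(v\in\cT_x).
\end{equation}
This holds on $S$ and on $S'$, and is trivial for $x=0$.

\emph{Step 2: the projection $P_x$ onto $\cT_x$ is a planar field.} Let $(p_i)$ be an orthonormal basis of $I_q$, and define the symmetric matrix $Q_x$ by $\ip{v}{Q_xv}=q^{-2}\sum_i(dp_i(x)v)^2$. This number is the squared norm of the projection of $x^{\otimes(q-1)}\otimes v$ onto $I_q$. Computing the norm of the symmetrization of this tensor gives
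\[
\ip{v}{Q_xv}=\tfrac1q|x|^{2q-2}|v|^2+\tfrac{q-1}q|x|^{2q-4}\ip xv^2-\bigl|\Pi_q(x^{\otimes(q-1)}\otimes v)\bigr|^2 .
\]
In the tensor of $\Pi_q$, the two legs that receive $v$ are adjacent, and the legs that receive $x$ are cyclically consecutive. Hence $Q_x$ is a planar field. It is positive semidefinite with kernel $\cT_x$. So $P_x=\lim_k(\Id-cQ_x)^k$ for a small constant $c>0$.

\emph{Step 3: insertion.} Let $\xi$ be a planar field with $\xi(x)\in\cT_x^{\otimes b}\otimes V^{\otimes k}$ for all $x$, and let $\eta$ be any planar field. We claim that inserting $\eta(x)$ after the first $b$ factors of $\xi(x)$ gives a planar field. If $\eta(x)=f(x^{\otimes a})$, start from $x^{\otimes a}\otimes\xi(x)$, move each copy of $x$ across the $b$ tangent factors using \eqref{eq:R0}, and apply $f$. The general case follows by linearity and limits.

Let $(e_i)$ be an orthonormal basis of $\cT_x$. Insert $P_x=\sum_ie_i\otimes e_i$ repeatedly in the middle, and then insert $\eta$. We find that
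\[
\sum_{i_1,\dots,i_b}e_{i_1}\otimes\cdots\otimes e_{i_b}\otimes\eta(x)\otimes e_{i_b}\otimes\cdots\otimes e_{i_1}
\]
is a planar field. Apply a planar map $f:V^{\otimes b}\to V$ on the left and its mirror image on the right. With $e_{\mathbf i}=e_{i_1}\otimes\cdots\otimes e_{i_b}$, this gives the planar field $\sum_{\mathbf i}f(e_{\mathbf i})\otimes\eta(x)\otimes f(e_{\mathbf i})$.

\emph{Step 4: integration.} Let $f_1,f_2,\dots$ be the maps into $V$ defined by all diagrams. For weights $c_j>0$ decreasing fast enough, the choices $\eta=1$ and $\eta(x)=x$ give planar fields
\[
G_x=\sum_jc_j\sum_{\mathbf i}f_j(e_{\mathbf i})\otimes f_j(e_{\mathbf i}),\qquad
\widetilde G_x=\sum_jc_j\sum_{\mathbf i}f_j(e_{\mathbf i})\otimes x\otimes f_j(e_{\mathbf i}).
\]
The matrix $G_x$ is positive semidefinite with range $E_x$. As in Step 2, the projection onto $E_x$ is a planar field.

Consider the operator $C=\int(xx^{\top})\otimes G_x\,d\nu$ on $V\otimes V$. The tensor of $C$ is $\int x\otimes G_x\otimes x\,d\nu$, and the tensor of $\sigma C$ is $\int\widetilde G_x\otimes x\,d\nu$. Both are planar. So $R=(\sigma C)C^{+}$ is planar, where $C^+$ is the pseudo-inverse. It agrees with $\sigma$ on the range of $C$, both for $\nu$ and for $\nu'$. A tensor in $\ker C$ is orthogonal to $x\otimes E_x$ for almost every $x$. Hence the range of $C$ contains $x\otimes E_x$ for almost every $x$, which proves (a).

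Under the assumption of (b), the range contains $x\otimes V$ for a set of points $x$ that spans $V$. The projection $CC^+$ then has trace $m^2$. It has the same trace for $\nu'$, so $R=\sigma$ for both measures.
\end{proof}

Part (b) makes no assumption on $\nu'$. From now on we work with $\nu$ only.

\subsection{Proof of Theorem~\ref{thm:A}}

Let $X\supset S$ be the real zero set of $I$. It is the smallest algebraic cone containing $S$, and $I$ is its ideal.

\begin{lemma}\label{lem:local}
For every $x\in S$, the space $E_x$ contains a neighborhood of $x$ in $X$.
\end{lemma}

\begin{proof}
Put $E=E_x$ and
\[
\Psi(y)=\sum_ip_i(y)^2=|y|^{2q}-|\Pi_qy^{\otimes q}|^2 .
\]
By the second expression, $\nabla\Psi(y)$ is a planar map applied to $y^{\otimes(2q-1)}$. Thus $\nabla\Psi(E)\subset E$. By the first expression, the Hessian of $\Psi$ at $x$ is positive semidefinite with kernel $\cT_x\subset E$. The Hessian is therefore positive definite on $E^\perp$ throughout some ball $B$ centered at $x$.

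Let $y\in X\cap B$, and let $e$ be its orthogonal projection onto $E$. Since $x\in E$, we have $e\in B$. The restriction of $\Psi$ to $B\cap(e+E^\perp)$ is strictly convex. The point $e$ is critical for this restriction because $\nabla\Psi(e)\in E$. The point $y$ is critical because $\Psi\ge0$ and $\Psi(y)=0$. Hence $y=e\in E$.
\end{proof}

Let $Y_1,\dots,Y_r$ be the irreducible components of $X$. They are cones. Let $Y_i^*$ be the set of nonzero nonsingular points of $Y_i$ that lie on no other component. We use two standard facts \citep[Sections 2.8 and 3.3]{BCR1998}. First, $Y_i\setminus Y_i^*$ is a proper algebraic subset of $Y_i$, so $Y_i^*$ is open in $X$. Second, every neighborhood in $Y_i$ of a nonsingular point is Zariski dense in $Y_i$.

\begin{lemma}\label{lem:components}
The set $S\cap Y_i^*$ has the same linear span as $Y_i$. For $x\in S\cap Y_i^*$, one has $E_x=[Y_i]$.
\end{lemma}

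\begin{proof}
Let $H$ be a hyperplane that does not contain $Y_i$. The union of $Y_i\cap H$, of $Y_i\setminus Y_i^*$ and of the other components is an algebraic cone. It is strictly smaller than $X$, because $Y_i$ is irreducible. So it does not contain $S$, which proves the first claim.

By Lemma~\ref{lem:local} and Zariski density, $Y_i\subset E_x$. Conversely, let $\ell$ be a linear form vanishing on $Y_i$. Choose a polynomial $g$ that vanishes on the other components and not at $x$. Then $\ell g\in I$. By \eqref{eq:lower} and the choice of $q$, its differential $g(x)\ell$ at $x$ vanishes on $\cT_x$. Thus $\cT_x$ lies in the span of $Y_i$, and $E_x\subset[Y_i]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:A}]
By Condition~\ref{cond:A}, $S$ is not contained in a finite union of hyperplanes. So some component $Y_i$ spans $V$. For every hyperplane $H$, the set $(S\cap Y_i^*)\setminus H$ is open in $S$, and it is nonempty by Lemma~\ref{lem:components}. It therefore has positive measure, and $E_x=V$ on it. Proposition~\ref{prop:cross}(b) and Lemma~\ref{lem:reduction} conclude the proof.
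\end{proof}

\subsection{Proof of Theorem~\ref{thm:B}}\label{sec:B}

An \emph{embedding} of a stable subspace $D$ is a linear isometry $\kappa:D\to V$ such that
\[
\kappa f(v_1\otimes\cdots\otimes v_b)=f(\kappa v_1\otimes\cdots\otimes\kappa v_b)
\]
for all planar maps $f$ into $V$ and all $v_i\in D$. Its image and its set of fixed vectors are stable, and its inverse is an embedding of $\kappa D$.

An embedding maps $S\cap D$ into $S$. Indeed, it preserves $|y|$ and the numbers $\ip{\mathsf M_k}{y^{\otimes k}}$, since these have the form $\ip{y}{f(y^{\otimes(k-1)})}$. So it preserves the moments of $|y-z|^2$ for $z\sim\nu$, and hence the distance from $y$ to $S$.

\begin{lemma}[Averaging]\label{lem:average}
Let $L\subset D\subset[Y_i]$ be stable subspaces. There is a random embedding $\kappa$ of $D$, fixing $L$ pointwise, such that $\mathbb E[\kappa v]\in L$ for all $v\in D$.
\end{lemma}

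\begin{proof}
By restriction, it is enough to treat $D=[Y_i]$. By Lemma~\ref{lem:components}, there are $a_1,\dots,a_s\in S\cap Y_i^*$ with $[a_1,\dots,a_s]=D$. Let $\rho$ be the restriction of $\nu^{\otimes s}$ to the set $\{E_{x_1}=\cdots=E_{x_s}\}$, and let $\Sigma$ be its support. The same lemma shows that $a=(a_1,\dots,a_s)\in\Sigma$.

Call $x_{j_1}\otimes\cdots\otimes x_{j_b}$ a \emph{word} in $x=(x_1,\dots,x_s)$. We first show that the $\rho$-integral of every word is the value, for $\nu$, of a planar tensor. Let $\bar P_y$ be the projection onto $E_y$. The indicator of $\{E_y=E_z\}$ is the bounded limit of $(1-c\|\bar P_y-\bar P_z\|^2)^k$, for the Frobenius norm and a small $c>0$. Each of these powers is a finite sum of terms $\ip{\xi(y)}{\eta(z)}$ with $\xi,\eta$ planar fields. Hence the integral of a sorted word $x_1^{\otimes b_1}\otimes\cdots\otimes x_s^{\otimes b_s}$ is a limit of sums of tensors obtained by contracting, in a row, planar tensors of the form $\int\eta^{\mathrm{rev}}(y)\otimes y^{\otimes b_j}\otimes\xi(y)\,d\nu(y)$. It is therefore planar. For $\rho$-almost every $x$, we have $x_l\in E_{x_l}=E_{x_j}$ for all $j,l$. So the map $R$ of Proposition~\ref{prop:cross}(a) exchanges adjacent letters, and we obtain all words.

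Let $\mathcal A$ be the span of the functions
\[
x\mapsto\ip{f(l_1\otimes\cdots\otimes l_k)}{\omega(x)},
\]
where $f$ is planar, $k\ge0$, $l_j\in L$, and $\omega$ is a word. Taking tensor products shows that $\mathcal A$ is an algebra containing the constants. Let $\mathcal V$ be the span of the $V$-valued functions $x\mapsto f(\omega(x))$ with $f$ planar. Then $D=\{\zeta(a):\zeta\in\mathcal V\}$. By the previous paragraph and the stability of $L$,
\begin{equation}\label{eq:inL}
\int h\,\zeta\,d\rho\in L\qquad(h\in\mathcal A,\ \zeta\in\mathcal V).
\end{equation}

Let $\Sigma_0=\{x\in\Sigma:h(x)=h(a)\text{ for all }h\in\mathcal A\}$. By Hilbert's basis theorem, $\Sigma_0$ is the zero set in $\Sigma$ of a sum of squares $g\in\mathcal A$, which we scale so that $g\le1$ on $\Sigma$. Since $a\in\Sigma_0$, the probability measures proportional to $(1-g)^k\rho$ have a weak limit point $\pi$ carried by $\Sigma_0$. By \eqref{eq:inL}, $\int\zeta\,d\pi\in L$ for all $\zeta\in\mathcal V$.

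For $x\in\Sigma_0$, define $\kappa_x\zeta(a)=\zeta(x)$. Inner products of elements of $\mathcal V$ belong to $\mathcal A$, so $\kappa_x$ is a well-defined linear isometry. It commutes with planar maps by construction. If $\zeta(a)=l\in L$, then $|\zeta-l|^2\in\mathcal A$ vanishes at $a$, and so $\kappa_xl=l$. Take $\kappa=\kappa_x$ with $x\sim\pi$.
\end{proof}

We use Newman's theorem in the following form \citep{Newman1931,Dress1969}. \emph{If a compact Lie group acts continuously on a connected manifold and fixes a nonempty open set pointwise, then it acts trivially.} This follows from the case of a periodic homeomorphism, because the elements of finite order are dense in the group.

\begin{proof}[Proof of Theorem~\ref{thm:B}]
For small $\varepsilon$, the map $\theta$ is a homeomorphism from $\Omega$ onto $S$. Let $M$ be $S$ without its manifold boundary. It is a connected manifold, open and dense in $S$. Below, $B(y,\delta)$ denotes an open ball of $S$.

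For $y\in M$, let $D_y$ be the smallest stable subspace containing a neighborhood of $y$ in $S$. It exists because $V$ is finite-dimensional. We will show that $D_y=V$ for all $y\in M$. Lemma~\ref{lem:local} then gives $E_y=V$ on $M$. For each hyperplane $H$, the set $M\setminus H$ is nonempty by \eqref{eq:iso} and open in $S$, so it has positive measure. Proposition~\ref{prop:cross}(b) and Lemma~\ref{lem:reduction} then prove the theorem.

By invariance of domain, an embedding $\kappa$ of $D$ maps open subsets of $M$ contained in $D$ to open subsets of $M$. Hence
\begin{equation}\label{eq:equiv}
D_{\kappa y}=\kappa D_y\qquad\text{whenever }D_y\subset D .
\end{equation}
Call $y\in M$ \emph{good} if $D_y\subset[Y_i]$ for some $i$, and \emph{bad} otherwise. The finitely many closed sets $M\cap[Y_i]$ cover $M$. So the good points form a dense open subset of $M$.

\emph{Step 1: $D_y$ is locally constant on the good set.} Let $y$ be good and $D=D_y$. Choose $\delta$ with $B(y,3\delta)\subset M\cap D$. Let $y'$ lie in the component of $y$ in $B(y,\delta)$, and put $L=D_{y'}\subset D$.

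An embedding $\kappa$ of $D$ that fixes $L$ fixes $y'$, so $|\kappa y-y|<2\delta$. By \eqref{eq:equiv}, $\kappa D=D_{\kappa y}\subset D$. These embeddings therefore form a closed subgroup of the orthogonal group of $D$. This group acts on the component $N$ of $y'$ in $B(y',2\delta)$, and fixes a neighborhood of $y'$. By Newman's theorem it fixes $N$. Since $N$ is a neighborhood of $y$, the group fixes $D_y=D$. Lemma~\ref{lem:average} now gives $D\subset L$, so $D_{y'}=D_y$.

\emph{Step 2: a wall near a bad point.} Suppose that bad points exist. Put $\mathcal I(y)=\{i:y\in[Y_i]\}$. Choose a bad point $z_0$ for which $\mathcal I(z_0)$ is minimal under inclusion, and let $L_0=\bigcap_{i\in\mathcal I(z_0)}[Y_i]$. There is a connected open neighborhood $N_0\subset M$ of $z_0$ on which $\mathcal I(y)\subset\mathcal I(z_0)$. By minimality, all bad points of $N_0$ lie in $L_0$.

Since $z_0$ is bad, the open set $N_0\setminus L_0$ is nonempty. Choose a good point $y$ in it, and put
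\[
D=D_y,\qquad L=D\cap L_0\neq D,\qquad O=\{y'\in M:D_{y'}=D\}.
\]
By Step 1, $O$ is open and its boundary $\partial O$ in $M$ consists of bad points. Also $\partial O\subset D$. As $N_0$ is connected and contains both $y\in O$ and $z_0\notin O$, there is a point $z\in\partial O\cap N_0$. Choose a ball $B=B(z,\delta)\subset N_0$, and let $N$ be the component of $z$ in $B$. Then
\[
\partial O\cap B\subset L .
\]

Let $\mathcal K$ be the set of embeddings of $D$ that fix $L$ pointwise. For $\kappa\in\mathcal K$, equation \eqref{eq:equiv} for $\kappa$ and $\kappa^{-1}$ shows that the open set $\kappa O$ equals $\{y'\in M:D_{y'}=\kappa D\}$. Since $\kappa$ is an isometry that fixes $z$ and $\partial O\cap B$, it maps $O\cap B$ onto $\kappa O\cap B$, and $\partial(\kappa O)\cap B=\partial O\cap B$.

\emph{Step 3: if $\kappa\in\mathcal K$ and $\kappa D=D$, then $\kappa$ is the identity.} These embeddings form a compact Lie group. Let it act on $B$ in the natural way on $O\cap B$, and trivially elsewhere. The action is continuous because $\partial O\cap B$ is fixed, and it preserves $N$. It fixes the open set $N\setminus D$, which is nonempty because $z$ is bad. By Newman's theorem it fixes the nonempty open set $N\cap O$, and hence $[N\cap O]=D$.

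\emph{Step 4: there are no bad points.} Since $L\ne D$, Lemma~\ref{lem:average} provides some $\kappa\in\mathcal K$ other than the identity. By Step 3, $\kappa D\ne D$, so $O$ and $\kappa O$ are disjoint. Consider the map of $B$ that equals $\kappa$ on $O$, equals $\kappa^{-1}$ on $\kappa O$, and is the identity elsewhere. It is a continuous involution that preserves $N$ and is nontrivial on $N$. By Newman's theorem, $O\cup\kappa O$ is dense in $N$.

For any $\kappa_1\in\mathcal K$, the open set $\kappa_1O$ accumulates at $z$, so it meets $O$ or $\kappa O$. Thus $\kappa_1D$ equals $D$ or $\kappa D$. Step 3, applied to $\kappa_1$ or to $\kappa^{-1}\kappa_1$, shows that $\mathcal K=\{\mathrm{id},\kappa\}$. By Lemma~\ref{lem:average}, there is $\beta\in[0,1]$ such that
\[
(1-\beta)v+\beta\,\kappa v\in L\qquad\text{for all }v\in D .
\]
If $\beta=0$, then $D=L$. If $\beta>0$, then $\kappa D\subset D$. Both are false.

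All points of $M$ are therefore good. By Step 1 and connectedness, $D_y$ does not depend on $y$. It contains $M$, which spans $V$, so it equals $V$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:C}}

\begin{proof}
Let $J$ and $J'$ be the profile spaces of $W$ and of an arbitrary graphon $W'$, with their measures $\pi$ and $\pi'$. We use a continuous version of Weisfeiler--Leman refinement on pairs, in the spirit of \citet{Boker2021}.

\emph{Step 1: types of pairs.} Put $K_2(y,z)=\ip yz$ and $K_3(y,z)=\ip y{Tz}$. Start from the functions $1$, $K_j(y,z)$ and $K_j(y,y)$, for $j=2,3$. Close this collection under products, transposition, and the composition $\int f(y,x)g(x,z)\,d\pi(x)$. This gives countably many continuous $[0,1]$-valued functions on $J^2$, and corresponding functions on $J'^2$. Let $\tau(y,z)$ be the sequence of their values. It determines $\|y-z\|$.

Each function comes from a multigraph with two terminals that has treewidth at most two even after the terminals are joined by an edge. The kernels $K_2$ and $K_3$ stand for paths of lengths two and three. Only the loops $K_2(y,y)$ do not give simple graphs. For these, $y\perp\ker T$ gives
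\[
K_2(y,y)=\lim_k\ip{y}{(\Id-(\Id-T^2)^k)y},
\]
a bounded limit of combinations of rooted cycle densities. Hence the series--parallel signature of $y$ determines $\tau(y,y)$. Likewise, the unrooted series--parallel densities determine the moments, and so the law, of $\tau(x,x)$ for $x\sim\pi$. If they agree for $W$ and $W'$, then some $y_0\in J$ and $y_0'\in J'$ satisfy
\begin{equation}\label{eq:start}
\tau(y_0,y_0)=\tau(y_0',y_0').
\end{equation}
For both parts of completeness, it thus suffices to show that \eqref{eq:start} forces equality of all rooted densities at $y_0$ and $y_0'$.

\emph{Step 2: extension.} If $\tau(y,z)=\tau(y',z')$, then $(\tau(y,x),\tau(x,z))$ for $x\sim\pi$ has the same law as $(\tau(y',x'),\tau(x',z'))$ for $x'\sim\pi'$, because the moments are coordinates of $\tau(y,z)$. Since $J$ is compact, \eqref{eq:start} implies that every $z'\in J'$ satisfies $\tau(y_0',z')=\tau(y_0,z)$ for some $z\in J$. The balls of a given radius about $z$ and $z'$ then have equal mass, and this mass is bounded below uniformly in $z$. So the closed set $J'$ is totally bounded, and hence compact.

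Comparing the supports of the two laws gives the following property. If $\tau(y,z)=\tau(y',z')$, then for every $x$ there is $x'$ with
\[
\tau(y,x)=\tau(y',x'),\qquad\tau(x,z)=\tau(x',z'),
\]
and conversely. The property also holds for two pairs in $J$.

\emph{Step 3: an endpoint determines all points.} Identify $J$ with $[0,1]$ by the homeomorphism $u\mapsto w_u$, and let $o$ be the left endpoint. Put $\Gamma(y)=\{z\in J:\tau(o,z)=\tau(o,y)\}$. By Step 2, the Hausdorff distance in $L^2$ between $\Gamma(y)$ and $\Gamma(\tilde y)$ is at most $\|y-\tilde y\|$. So $h(y)=\max\Gamma(y)$ is continuous, and $h\circ h=h$. The map $h$ fixes $o$, because $\Gamma(o)=\{o\}$, and it fixes the right endpoint. It is therefore onto, and hence the identity. Thus $y\mapsto\tau(o,y)$ is injective.

\emph{Step 4: the isomorphism.} By Step 2, choose $o'\in J'$ with $\tau(o',y_0')=\tau(o,y_0)$. For $y'\in J'$, let $\psi(y')$ be the unique $y\in J$ with $\tau(o,y)=\tau(o',y')$. By Step 2, $\psi$ is well defined, onto and measure-preserving, and $\psi(y_0')=y_0$. Extending the pairs $(o',y')$ and $(o,\psi y')$ by a point $z'$ gives $\tau(y',z')=\tau(\psi y',\psi z')$.

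So $\psi$ is an isometry that preserves $K_3$. This is the kernel of the cube of the operator of the pure version, and a self-adjoint operator is determined by its cube. Hence $\widetilde W'(y',z')=\widetilde W(\psi y',\psi z')$ almost everywhere. All rooted densities at $y'$ and $\psi y'$ agree for almost every $y'$. They are continuous functions of the profile, so they agree everywhere. This proves completeness.

Finally, a symmetry of $W$ is a homeomorphism of $[0,1]$ that preserves Lebesgue measure. It is therefore the identity or $u\mapsto1-u$. If $W$ is invariant under the reflection, then the reflection is a symmetry. The last assertion follows from Theorem~\ref{thm:LS}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:counter}}

\begin{proof}
By \citet{Atserias2019} and \citet{MR2020}, there are non-isomorphic graphs $G_1,G_2$ with $\hom(F,G_1)=\hom(F,G_2)$ for every planar $F$. Add to $G_i$ a node $a_i$ adjacent to all its nodes. Let $G$ be the disjoint union of the two resulting graphs, and let $k$ be its number of nodes. Its adjacency matrix $A$ defines a block model with $k$ equal blocks.

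For a connected rooted motif $(F,r)$, the number of homomorphisms to $G$ that send $r$ to $a_i$ is $\sum_Z\hom(F-Z,G_i)$, where $Z$ ranges over the independent sets containing $r$. If $F$ is planar, this does not depend on $i$. Further components of a motif contribute a common factor. So $a_1$ and $a_2$ have equal planar signatures.

On the other hand, some graph $F_0$ has $\hom(F_0,G_1)\ne\hom(F_0,G_2)$ \citep[Section 5.4]{Lovasz2012}. Add to $F_0$ a root adjacent to all its nodes. The rooted count at $a_i$ is then $\hom(F_0,G_i)$, so the full signatures differ.

For the smooth example, take a $C^\infty$ function $\beta:\R\to[0,1]$ supported in $(0,1)$ with $\beta(1/2)=1$. Number the nodes of $G$ from $0$ to $k-1$, and put
\[
W(u,v)=\sum_{a,b}A_{ab}\,\beta(ku-a)\beta(kv-b).
\]
At $u=(a+1/2)/k$, the rooted density of $F$ equals that of the block model at $a$, multiplied by a positive constant that depends only on $(F,r)$.
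\end{proof}

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:analytic}]
Since $\mu$ has compact support, the formula $\phi_j(u)=\lambda_j^{-1}\int W(u,v)\phi_j(v)\,d\mu(v)$ defines an analytic function on $G$. A nonzero analytic function on a connected manifold vanishes only on a set of volume zero, which is $\mu$-null. So Condition~\ref{cond:A} holds.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:B}]
In case (a), $w_u=\sum_j\lambda_j\phi_j(u)\phi_j$ is a finite sum. So the finitely many eigenfunctions separate points.

In case (b), consider the unit vectors $(w_u-w_v)/\|w_u-w_v\|$ for $u\ne v$. Any sequence of them has a subsequence converging to another such vector or to a unit tangent vector. They therefore form a precompact subset of $(\ker T)^\perp$. The projections onto the span of the first $m$ eigenfunctions converge to the identity uniformly on this set. For large $m$, none of these vectors is projected to zero, so the first $m$ eigenfunctions separate points. In both cases Theorem~\ref{thm:B} applies.
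\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
For typical $u$, each rooted density is a polynomial $p_{F,r}$ in the spectral coordinates of $u$. By Hilbert's basis theorem, the ideal generated by the polynomials $p_{F,r}(x)-p_{F,r}(y)$, with $F$ planar, is generated by finitely many of them. Let $\mathcal F$ consist of the corresponding motifs. Equality of $\mathcal F$-signatures then implies equality of planar signatures. Now apply completeness and Theorem~\ref{thm:LS}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stat}]
Identify $\Omega$ with $J_W$. Assume (a), and let $\psi$ be a symmetry. The pair formed by the graph and $U_1$ has the same law as the pair formed by the graph and $\psi U_1$. So $\widehat f_1-f(U_1)$ and $\widehat f_1-f(\psi U_1)$ both tend to zero in probability. Thus $f=f\circ\psi$ almost everywhere, and everywhere by continuity. This is (b).

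Assume (b). Gluing two planar motifs at their roots gives a planar motif. So the planar rooted densities span an algebra of continuous functions that contains the constants. By completeness and Theorem~\ref{thm:LS}, the common level sets of this algebra are the orbits of the symmetries. By the Stone--Weierstrass theorem, $f$ is uniformly within $\eta$ of an element of the algebra. Together with \eqref{eq:conc}, this gives (c).

Finally, (c) implies (a) by letting $\eta$ tend to zero sufficiently slowly with $n$.
\end{proof}

\end{document}
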